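# Randomized Inputs and Error Bounds in Impulse Response Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how tightly the parameter error of an impulse response estimate can be bounded from noisy data when the input may be designed. The system has at most $M$ taps, the noise is white Gaussian with known variance $\sigma^2$, and $N$ samples are taken with at most unit input power. Every bound that holds with 90% confidence for all such systems has a floor of order $\sigma^2\varphi(M)/N$, however accurate the estimate is. We show that $\varphi(M)$ is $\sqrt M$ for deterministic inputs, $\log^2M$ for randomized open-loop inputs, and $\log M$ for feedback inputs. Independent ±1 or Gaussian inputs cannot improve on $\sqrt M$. For fixed confidence and relative accuracy, all three orders are attained by inputs of amplitude at most one, provided that $N\ge CM$ (with feedback, $N\ge CM\log^*M$). Apart from the floor, the errors of least square estimates of all orders, fitted to part of the record, are then recovered simultaneously within any prescribed relative accuracy. For systems of unknown or infinite length, a separate validation experiment gives a bound with floor $\sigma^2\log^2N/N$ on a weighted error of the first $N$ taps.**

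***Index Terms*—Confidence bounds, input design, least square estimate, model quality evaluation, order selection.**

## I. Introduction

An impulse response estimate is of limited use without a statement of its accuracy. Such statements often rest on prior assumptions about the unmodeled dynamics [17], [18]. Beheshti and Dahleh [7] proposed to obtain them from the data alone. They bound the error of the least square estimate of each order through the observed output error, and they select the order with the smallest upper bound.

Their bounds can be much larger than the error. At a fixed confidence level they contain a term of order $\sigma^2/\sqrt N$, whereas the error for an exponentially decaying response can be of order $\sigma^2\log N/N$. Passing from the output space to the parameter space costs a further factor, the condition number of the input. The first loss reflects a known obstruction. In a Gaussian regression with $M$ parameters and a fixed orthogonal design, the squared radius of a valid confidence ball cannot be of smaller order than $\sigma^2\sqrt M/N$, even at the simplest true parameter [6], [14].

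In system identification, however, the input can be chosen. We ask for the tightest valid bound over all inputs of limited power and all ways of processing the data. For systems with at most $M$ taps in white Gaussian noise, the unavoidable additive term has the following order.

| Input | Additive term in the best valid bound |
|---|---|
| Deterministic | $\sigma^2\sqrt M/N$ |
| Randomized, open loop | $\sigma^2\log^2M/N$ |
| With feedback | $\sigma^2\log M/N$ |

The lower bounds hold at confidence 90% or higher, for every estimator, at every true system, and for all $2\le M\le N$. The upper bounds hold for fixed confidence and relative accuracy when $N\ge CM$, or $N\ge CM\log^*M$ with feedback. They require no decay or sparsity of the coefficients.

The inputs that remove the square root are unlike those preferred for estimation. They are multisines whose line powers are random and very unequal. We prove that some such imbalance is necessary: open-loop inputs whose normalized Gram matrix is uniformly bounded cannot improve on $\sqrt M$.

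Randomization is known to help in estimating a norm when arbitrary linear measurements are allowed [5], [15], [21]. A convolution does not allow such measurements, and the answer here is different. Our construction builds on precision sampling [3], [4], elimination methods for bandits [1], [9], and Nazarov's solution of the coefficient problem [16]. Section VIII describes these connections. The results concern orders of magnitude. The constants are large and have not been optimized.

Sections II and III set up the problem. Section IV shows that the output errors give the parameter errors of all orders, approximately, up to one common number. Section V measures that number. Sections VI and VII contain the upper and lower bounds, and Section VIII discusses earlier work. Section IX treats systems of unknown length, and Section X concludes. The longer proofs are in the appendices.

## II. Preliminaries

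The system is causal, single-input/single-output, linear, time-invariant, and initially at rest. Its observed output is

$$y[t]=\sum_{i=0}^{M-1}\theta_i^*u[t-i]+w[t],\qquad 0\le t<N, \tag{1}$$

where all quantities are real and $u[t]=0$ for $t<0$. The noise samples are independent $\mathcal N(0,\sigma^2)$ variables, and $\sigma>0$ is known. Except in Section IX, $\theta^*$ is an arbitrary element of $\mathbb R^M$ and $2\le M\le N$. We write (1) as $y=\theta^**u+w=A\theta^*+w$, where $A$ is the $N\times M$ Toeplitz matrix of the input.

The Euclidean norm is $\|\cdot\|$, and $\mathrm i$ is the imaginary unit. Logarithms are natural, and $\log^*M$ is the number of times the logarithm must be applied to $M$ to reach a value at most one. Total variation distance and Kullback–Leibler divergence are denoted by TV and KL. The positive constants $c$ and $C$ may change from line to line. They never depend on $M$, $N$, $\sigma$, or the system.

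## III. Notations and Problem Formulation

### A. Estimates of Order $m$

For $1\le m\le M$, let $\hat\theta_m$ be the least square estimate among the responses supported on the first $m$ taps. The unmodeled coefficients are $\Delta_m=(\theta^*_m,\dots,\theta^*_{M-1})$. Following [7], we define

$$\textbf{Parameter error:}\qquad j_m=\|\hat\theta_m-\theta^*\|^2. \tag{2}$$

The *least noisy* estimate is the one that minimizes $j_m$.

### B. Classes of Experiments

An experiment may use a random seed $\zeta$, which is independent of the noise and whose law does not depend on the system.

- In a *fixed* experiment, $u$ is deterministic.
- In an *open-loop* experiment, $u$ is a function of $\zeta$.
- In a *feedback* experiment, $u[t]$ is a function of $\zeta,y[0],\dots,y[t-1]$.

The law of $(\zeta,u,y)$ for the system $\theta$ is $P_\theta$. Every experiment must satisfy

$$E_\theta\|u\|^2\le N\qquad\text{for all }\theta. \tag{3}$$

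To the three classes we attach the functions

$$\varphi(M)=\sqrt M,\qquad \varphi(M)=\log^2M,\qquad \varphi(M)=\log M, \tag{4}$$

respectively. An open-loop experiment is called *white* if its input samples are independent and identically distributed with mean zero, variance one, and fourth moment at most three. This includes Gaussian inputs and the ±1 input used in [7].

### C. Valid Bounds

Let $\hat\theta\in\mathbb R^M$ and $U\ge0$ be functions of $(\zeta,u,y)$. We call $U$ a *valid bound* for $\hat\theta$ with confidence $1-\delta$ if

$$P_\theta\{\|\hat\theta-\theta\|^2\le U\}\ge1-\delta\qquad\text{for all }\theta\in\mathbb R^M. \tag{5}$$

The probability includes the randomization of the input. The problem is to design the experiment, the estimate, and a valid bound so that $U$ is as close as possible to $\min_mj_m$.

## IV. Structure of the Parameter Error

We use the first part of the record for estimation. Assume $N\ge8M$, and let $L$ be the power of two in $(N/16,N/8]$. Take a Golay pair of ±1 sequences of length $L$ [10]. Such a pair is generated from $P=Q=(1)$ by repeatedly replacing $P$ and $Q$ with the concatenations $(P,Q)$ and $(P,-Q)$. By the parallelogram law, the squared moduli of their Fourier transforms add up to $2L$.

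Apply $P$, then $M$ zeros, then $Q$, then $M$ zeros. This takes at most $N/2$ samples. The noiseless response of any $h\in\mathbb R^M$ has energy $\|h*P\|^2+\|h*Q\|^2=2L\|h\|^2$, so the Gram matrix of this part is $2LI$. Its least square estimate of order $M$ is therefore

$$\tilde\theta=\theta^*+\sqrt v\,\xi,\qquad v=\frac{\sigma^2}{2L}\le\frac{8\sigma^2}{N},\qquad \xi\sim\mathcal N(0,I). \tag{6}$$

From now on, $\hat\theta_m$ and $j_m$ refer to this part of the record. Thus $\hat\theta_m$ retains the first $m$ entries of $\tilde\theta$. Define

$$c_m=2vm-\sum_{i<m}\tilde\theta_i^2,\qquad \hat m=\arg\min_m c_m. \tag{7}$$

Up to a term that does not depend on $m$, $2Lc_m$ is the residual sum of squares plus $2m\sigma^2$. Hence $\hat m$ is the order chosen by AIC [2] with known variance.

*Lemma 1:* Let $\eta,\delta\in(0,1)$, and define $Z$ and $e_m$ by

$$j_m=c_m+Z+e_m,\qquad Z=\|\tilde\theta\|^2-v\|\xi\|^2. \tag{8}$$

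There is $C=C(\eta,\delta)$ such that, with probability at least $1-\delta$, for all $m$,

$$|e_m|\le\eta j_m+Cv,\qquad j_m\le\|\Delta_m\|^2+Cmv. \tag{9}$$

*Proof:* In Appendix A. □

The output errors thus reveal the shape of the curve $m\mapsto j_m$. Its level $Z$ depends on the unobserved $\|\xi\|^2$, whose fluctuation is of order $\sqrt M$. To find the level more accurately, it is enough to measure the error of one estimate.

## V. Measuring the Error of a Given Estimate

Let $g\in\mathbb R^M$ be the difference between the system and a given estimate. Subtracting the response of the estimate from $y$ leaves the residual $r=g*u+w$. In this section $g$ is fixed, and $N'$ samples are available for measuring $\|g\|^2$.

For $1\le k\le M$, put $\omega_k=(2k-1)\pi/(2M)$ and $G_k=\sum_ig_ie^{-\mathrm i\omega_ki}$. The $2M$ frequencies $\pm\omega_k$ are equally spaced on the circle, so

$$\frac1M\sum_{k=1}^M|G_k|^2=\|g\|^2. \tag{10}$$

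### A. Prescribed Line Powers With Bounded Amplitude

*Lemma 2:* Let $p_k\ge0$ with $\sum_kp_k\le1$, and let $T\ge6M$ be an integer. There is an input block of length $T$ with $|u[t]|\le1$ that yields, for every $k$ with $p_k>0$, an estimate $\hat G_k$ satisfying

$$\Pr\{|\hat G_k-G_k|>x\}\le\exp\left(-\frac{Tp_kx^2}{64\sigma^2}\right),\qquad x>0. \tag{11}$$

For given $p_k$ and $T$, the errors $\hat G_k-G_k$ depend only on the noise within the block.

*Proof:* In Appendix B. □

### B. Random Line Powers

Let $E_1,\dots,E_M$ be independent exponential variables of mean one. Give line $k$ the weight $V_k=1/(ME_k)$, and set

$$x_k=\sqrt{V_k}\,|G_k|,\qquad X=\max_kx_k.$$

By (10), for $x>0$,

$$\Pr\{X^2\le x\}=\prod_k e^{-|G_k|^2/(Mx)}=e^{-\|g\|^2/x}. \tag{12}$$

The law of the strongest weighted line depends on $g$ only through $\|g\|^2$. This is the max-stability property used in [3]. It lets us measure a maximum, which is much less affected by noise than a sum of $M$ squares.

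### C. The Procedure

Fix $\eta\in(0,1/2]$ and $\delta\in(0,1)$, and put

$$\gamma=\eta/40,\qquad \Lambda=\log(M/\gamma),\qquad \Omega=(1+\Lambda)/\gamma.$$

For a set $S$ of lines, write $V(S)=\sum_{k\in S}V_k$. Let $T_0>0$ be a time scale, chosen in Appendix C so that the procedure fits in $N'$ samples.

To *probe $S$ at level $s$*, apply Lemma 2 with $p_k=V_k/V(S)$ on $S$ and $T=6M+\lceil T_0sV(S)\rceil$. Then record $\hat x_k=\sqrt{V_k}|\hat G_k|$ for $k\in S$. With $\varepsilon^2=64\sigma^2/T_0$, (11) gives, conditionally on the past,

$$\Pr\{|\hat x_k-x_k|>z\varepsilon\}\le e^{-sz^2},\qquad z>0. \tag{13}$$

A *trial* begins by drawing new weights. If $\max_kV_k>1/\gamma$ or $\sum_kV_k>\Omega$, it is abandoned and returns $\hat X=0$. Otherwise it continues in one of two ways.

*Open loop:* Probe all lines at level $\Lambda$, and return the largest reading as $\hat X$.

*Feedback:* Define

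$$\ell_1=24+2\log(1/\gamma),\qquad \ell_{q+1}=e^{\ell_q/4},\qquad s_q=4^q\ell_q, \tag{14}$$

and let $R$ be the first $q$ with $s_q\ge\Lambda$. Let $S_1$ contain all lines.

- For $q<R$, probe $S_q$ at level $s_q$ and sort its lines by decreasing reading. Let $S_{q+1}$ be the shortest initial segment with weight at least $\Omega e^{-\ell_q/2}$. If there is none, let $S_{q+1}=S_q$.
- Probe $S_R$ at level $\Lambda$, and return the largest reading as $\hat X$.

The number of trials is $Q_0$, the smallest odd integer that is at least $50\eta^{-2}\log(2/\delta)$. The final estimate is $\hat J=(\log2)(\operatorname{median}\hat X)^2$.

*Lemma 3:* There is $C=C(\eta,\delta)$ with the following property. Suppose $N'\ge CM$ in open loop, or $N'\ge CM\log^*M$ with feedback. Then the procedure uses at most $N'$ samples and, for every $g\in\mathbb R^M$, with probability at least $1-\delta$,

$$\big|\hat J-\|g\|^2\big|\le3\eta\|g\|^2+C\frac{\sigma^2\varphi(M)}{N'}. \tag{15}$$

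*Proof:* In Appendix C. □

One logarithm in (15) comes from the total weight of the lines. The other comes from the largest of $M$ noise readings. Feedback removes the second one by discarding most lines after a coarse measurement.

## VI. Probabilistic Bounds on the Parameter Error

*Theorem 1:* For every $\eta,\delta\in(0,1)$ there is $C=C(\eta,\delta)$ with the following property. Consider one of the three classes of experiments, and assume $N\ge CM$ (for feedback, $N\ge CM\log^*M$). The class contains an experiment with $|u[t]|\le1$, beginning as in Section IV, that provides statistics $\hat\jmath_1,\dots,\hat\jmath_M$ and $U$. For every $\theta^*\in\mathbb R^M$, with probability at least $1-\delta$, the following hold together:

$$|\hat\jmath_m-j_m|\le\eta j_m+C\frac{\sigma^2\varphi(M)}N\qquad\text{for all }m, \tag{16}$$

$$j_{\hat m}\le U\le(1+\eta)\min_mj_m+C\frac{\sigma^2\varphi(M)}N, \tag{17}$$

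$$j_m\le\|\Delta_m\|^2+C\frac{m\sigma^2}N\qquad\text{for all }m. \tag{18}$$

In particular, $U$ is a valid bound for $\hat\theta_{\hat m}$.

*Proof:* Put $\eta'=\eta/100$ and $f=\sigma^2\varphi(M)/N$, so that $v\le Cf$. Apply Lemma 1 with $(\eta',\delta/2)$. This gives (18). Since $c_{\hat m}\le c_m$, it also gives

$$(1-\eta')j_{\hat m}\le(1+\eta')j_m+Cv\qquad\text{for all }m. \tag{19}$$

In the fixed class, let the remaining input be zero and set $\hat\jmath_m=c_m+\|\tilde\theta\|^2-vM$. By (8),

$$\hat\jmath_m-j_m=v(\|\xi\|^2-M)-e_m.$$

By Chebyshev's inequality, the first term has magnitude at most $2v\sqrt{M/\delta}$ with probability at least $1-\delta/2$.

In the other two classes, condition on the first part of the record. Apply Lemma 3 with $(\eta',\delta/2)$ to $g=\theta^*-\hat\theta_{\hat m}$, using the remaining $N'\ge N/2$ samples. In open loop, $\hat\theta_{\hat m}$ is used only to form the residual, so the input does not depend on the output. Set $\hat\jmath_m=\hat J+c_m-c_{\hat m}$. By (8),

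$$\hat\jmath_m-j_m=(\hat J-j_{\hat m})+e_{\hat m}-e_m.$$

By (19), $j_{\hat m}\le3j_m+Cv$. In all three classes, therefore, $|\hat\jmath_m-j_m|\le13\eta'j_m+C_1f$ for all $m$, with $C_1=C_1(\eta,\delta)$. This proves (16). Finally, let

$$U=\frac{\max\{0,\hat\jmath_{\hat m}+C_1f\}}{1-13\eta'}.$$

Then $j_{\hat m}\le U\le[(1+13\eta')j_{\hat m}+2C_1f]/(1-13\eta')$, and (19) yields (17). □

For example, suppose that $\|\Delta_m\|^2\le B\sigma^2\beta^m$ for unknown constants $B$ and $\beta<1$. By (18), $\min_mj_m=O(\sigma^2\log N/N)$. With feedback, the reported bound has this order too, for every $M$ allowed by the theorem. The bound is small because the response decays, but it remains valid if the response does not decay.

## VII. Limits on All Valid Bounds

A general experiment need not consist of periodic blocks. With feedback, even the spectrum of the input is undetermined until the record ends. We handle this by showing that, on a suitable subspace of systems, every experiment can be reproduced from independent scalar channels.

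### A. Reduction to Independent Channels

For $b\in\mathbb R^K$, consider the channels

$$B_k(s)=b_ks+B^0_k(s),\qquad s\ge0,\quad 1\le k\le K, \tag{20}$$

where the $B_k^0$ are independent standard Brownian motions. A *simulator* makes finitely many reads and may use private randomness. In each read it advances the time of one channel, by an amount determined by what it has seen, and observes the increment. The final time $\tau_k$ of channel $k$ is its *exposure*.

*Lemma 4:* Let $M\ge12$, $n=\lfloor M/2\rfloor$, and $K=\lfloor(n-1)/2\rfloor$. There is a linear map $h:\mathbb R^K\to\mathbb R^M$ with $\|h(b)\|\ge\|b\|$ and the following property. For every experiment and every $\theta^0\in\mathbb R^M$, a simulator that does not know $b$ can generate $(\zeta,u,y)$ with law $P_{\theta^0+h(b)}$, using exposures that satisfy

$$\sum_k\tau_k\le12K\|u\|^2/\sigma^2. \tag{21}$$

For an open-loop experiment, the exposures are functions of $\zeta$.

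*Proof:* In Appendix D. □

### B. Perturbations That Cannot Be Detected

For a probability distribution $\pi$ on $\mathbb R^M$, let $P_\pi=\int P_\theta\,d\pi(\theta)$.

*Lemma 5:* There is an absolute constant $c>0$ such that, for every experiment and every $\theta^0\in\mathbb R^M$, some $\pi$ satisfies

$$\pi\{\|\theta-\theta^0\|^2\ge\rho\}\ge0.9,\qquad \mathrm{TV}(P_{\theta^0},P_\pi)\le0.1, \tag{22}$$

with $\rho=c\sigma^2\varphi(M)/N$. For a white experiment, $\varphi(M)$ may be replaced by $\sqrt M$. For an open-loop experiment with $\lambda_{\max}(A^TA/N)\le\kappa$ almost surely, it may be replaced by $\sqrt{M/\kappa}$.

*Proof:* In Appendix E. □

*Theorem 2:* Let $2\le M\le N$ and $\delta\le0.1$. Consider any experiment satisfying (3), any estimator, and any valid bound $U$ with confidence $1-\delta$. With an absolute constant $c>0$ and the function $\varphi$ of the experiment's class,

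$$P_{\theta^0}\left\{U\ge c\,\frac{\sigma^2\varphi(M)}N\right\}\ge0.6\qquad\text{for every }\theta^0\in\mathbb R^M. \tag{23}$$

For a white experiment, (23) holds with $\sqrt M$ in place of $\varphi(M)$. For an open-loop experiment with $\lambda_{\max}(A^TA/N)\le\kappa$ almost surely, it holds with $\sqrt{M/\kappa}$.

*Proof:* Take $\pi$ and $\rho$ from Lemma 5, and consider the event

$$\mathcal A=\{\|\hat\theta-\theta^0\|^2\le U<\rho/4\}.$$

If $\|\theta-\theta^0\|^2\ge\rho$, then $\mathcal A$ implies $\|\hat\theta-\theta\|^2>\rho/4>U$. Hence $P_\theta(\mathcal A)\le0.1$ by (5). By (22), $P_\pi(\mathcal A)\le0.2$ and $P_{\theta^0}(\mathcal A)\le0.3$. Applying (5) at $\theta^0$ now gives $P_{\theta^0}\{U<\rho/4\}\le0.4$. □

At $\theta^*=0$, Theorem 1 gives $U\le C\sigma^2\varphi(M)/N$. Thus none of the three orders in (17) can be improved.

## VIII. Connection With Existing Approaches

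*Bounds from the output error:* The parameter error bounds of [7] lose least when $A^TA/N$ is close to the identity. Theorem 2 shows that this property imposes the $\sqrt M$ floor on every open-loop method. To reach the floor $\log^2M$, the largest eigenvalue of $A^TA/N$ must exceed a constant multiple of $M/\log^4M$ with positive probability.

The $\sqrt M$ order for fixed designs is classical [6], [8], [14], and we include it for comparison. Lemma 1 is likewise a version of known facts about nested models [13], [19]. The new results are the two logarithmic orders, their attainment with bounded amplitude, and Theorem 3 below.

*Unrestricted linear measurements:* Arias-Castro [5] showed that repeating a few random measurement vectors removes the square-root loss in signal detection. Maiti, Xu, and Jamieson [15] gave an adaptive estimator of the Euclidean norm in that model. For additive estimation of the norm in dimension $d$, the paper [21] finds that deterministic, randomized nonadaptive, and adaptive designs pay factors $\sqrt d$, at most $\log d$, and one, respectively.

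These are the closest counterparts of our result. Their designs measure one chosen direction many times, whereas successive regressors in (1) must be shifts of one sequence. Lemma 5 shows that this restriction has a cost. Logarithms are necessary here even for detection, and even with feedback.

*Norms of dynamical systems:* Tu, Boczar, and Recht [20] showed that estimating the $\mathcal H_\infty$ norm of an FIR system is nearly as hard as identifying the system, even with active inputs. The parameter error is a squared $\mathcal H_2$ norm. For it, the floor is logarithmic in $M$, although the error in identifying all $M$ taps is linear in $M$.

*Sources of the techniques:* Estimating a sum by assigning random precisions to its terms is precision sampling [4]. That work proves logarithmic upper and lower bounds in a model with bounded adversarial errors. Exponential weights appear in [3]. Our feedback rounds are a weighted form of the elimination methods in [1] and [9]. Lemma 2 adapts the variational argument of [16]. The last step of Lemma 4 is a sequential form of the comparison of linear normal experiments [11]. Sparse mixture priors are standard in detection theory [12].

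## IX. Absence of Prior Information on the Order

We now allow the impulse response to be an arbitrary causal real sequence. A model is given in advance, and $g$ is the difference between the two responses. A separate validation experiment of length $N\ge2$ starts from rest and gives the residual $r=g*u+w$. Only $g_0,\dots,g_{N-1}$ affect the data.

Let $\nu_k=2\pi k/N$ and $W_k=1/E_k$ for $0\le k<N$, where the $E_k$ are independent exponential variables of mean one. Put $W=\sum_kW_k$. With independent standard Gaussian $\alpha_k$ and $\beta_k$, apply

$$u[t]=\sum_{k=0}^{N-1}\sqrt{W_k/W}\,(\alpha_k\cos\nu_kt+\beta_k\sin\nu_kt). \tag{24}$$

Each $u[t]$ is standard Gaussian. The input therefore satisfies (3), although its amplitude is not bounded. Let

$$Y_k=\sum_{t=0}^{N-1}r[t]e^{-\mathrm i\nu_kt},\qquad U=\frac{16\log(2/\delta)}{\delta^2}\cdot\frac W{N^3}\max_k|Y_k|^2. \tag{25}$$

*Theorem 3:* Let $\delta\in(0,1)$. For every $g$ and every noise sequence independent of the variables in (24), with probability at least $1-\delta$,

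$$\sum_{i<N}(1-i/N)^2g_i^2\le U. \tag{26}$$

If the noise is white Gaussian with variance $\sigma^2$, then with probability at least $1-\delta$,

$$U\le C(\delta)\left(\sum_{i<N}g_i^2+\frac{\sigma^2\log^2N}N\right). \tag{27}$$

*Proof:* In Appendix F. □

In particular, $4U$ bounds the error in the first $\lfloor N/2\rfloor$ taps, whatever the remaining taps are. For $\delta\le0.1$, Theorem 2 with $M=\lfloor N/2\rfloor$ shows that no open-loop method satisfying (26) can improve the order of the last term in (27).

## X. Conclusion

For FIR systems in white Gaussian noise, we found the order of the tightest valid bound on the parameter error in three classes of experiments. When the record is long enough relative to the maximal order, randomizing the input spectrum reduces the floor from $\sigma^2\sqrt M/N$ to $\sigma^2\log^2M/N$. Feedback reduces it to $\sigma^2\log M/N$, and no experiment of the same power does better. Well above the floor, the error of the least noisy estimate can be reported to any fixed relative accuracy without assumptions on the unmodeled coefficients. We have not determined the best dependence on $\eta$ and $\delta$, or whether the factor $\log^*M$ in the record length is needed.

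## Appendix A: Proof of Lemma 1

We have $j_m=v\sum_{i<m}\xi_i^2+\|\Delta_m\|^2$ and $Z=\|\theta^*\|^2+2\sqrt v\sum_i\theta_i^*\xi_i$. Substituting (6) in (7) gives

$$e_m=2v\sum_{i<m}(\xi_i^2-1)-2\sqrt v\sum_{i\ge m}\theta_i^*\xi_i.$$

Let $\lambda=\eta/8$ and $d=v\log(4/\delta)/\lambda$. Since $\lambda\le1/4$, we have $Ee^{\pm\lambda(\xi_i^2-1)}\le e^{2\lambda^2}$. Thus the processes

$$\exp\Big(\pm\lambda\sum_{i<m}(\xi_i^2-1)-2\lambda^2m\Big)$$

are nonnegative supermartingales as $m$ increases from $0$. The processes

$$\exp\Big(\pm\frac{\lambda}{\sqrt v}\sum_{i\ge m}\theta_i^*\xi_i-\frac{\lambda^2}{2v}\|\Delta_m\|^2\Big)$$

are martingales as $m$ decreases from $M$. All four start at one. By Ville's maximal inequality, with probability at least $1-\delta$ none of them exceeds $4/\delta$. On that event, for all $m$,

$$v\Big|\sum_{i<m}(\xi_i^2-1)\Big|\le2\lambda vm+d,\qquad \sqrt v\Big|\sum_{i\ge m}\theta_i^*\xi_i\Big|\le\frac\lambda2\|\Delta_m\|^2+d.$$

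The first inequality gives the second part of (9). With $\rho_m=vm+\|\Delta_m\|^2$, we also obtain $j_m\ge\rho_m/2-d$ and $|e_m|\le4\lambda\rho_m+4d$. Therefore $|e_m|\le\eta j_m+5d$. □

## Appendix B: Proof of Lemma 2

Let $\langle\cdot\rangle$ denote the average over $0\le t<2M$. Put $a_k=\sqrt{p_k/2}$ and

$$f[t]=\sum_ka_k\cos(\omega_kt+\phi_k).$$

For all phases, orthogonality gives $\langle f^2\rangle=\sum_ka_k^2/2\le1/4$ and $\langle\sin^2(\omega_kt+\phi_k)\rangle=1/2$.

Choose the phases to maximize $\langle\log\cosh f\rangle$, and apply $u=\tanh f$. The second derivative with respect to $\phi_k$ is nonpositive at the maximum, so

$$a_k\langle u\cos(\omega_kt+\phi_k)\rangle\ge a_k^2\langle(1-u^2)\sin^2(\omega_kt+\phi_k)\rangle\ge a_k^2\big(\tfrac12-\langle f^2\rangle\big)\ge\frac{a_k^2}4.$$

Here we used $u^2\le f^2$. Hence $d_k=\langle ue^{-\mathrm i\omega_kt}\rangle$ satisfies $|d_k|^2\ge p_k/32$.

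Both $u[t]$ and $e^{-\mathrm i\omega_kt}$ change sign under a shift by $2M$, so their product has period $2M$. Discard the first $M$ residuals of the block. Keep the next $T'$, where $T'$ is the largest multiple of $2M$ not exceeding $T-M$. Then $T'\ge T/2$, and inputs preceding the block do not affect the retained samples. Summing over these samples, define

$$\hat G_k=\frac1{T'd_k}\sum_tr[t]e^{-\mathrm i\omega_kt}=G_k+\frac1{T'd_k}\sum_tw[t]e^{-\mathrm i\omega_kt}.$$

The error is circular complex Gaussian because $\sum_te^{-2\mathrm i\omega_kt}=0$. Its variance is $\sigma^2/(T'|d_k|^2)\le64\sigma^2/(Tp_k)$, which gives (11). □

## Appendix C: Proof of Lemma 3

*Abandoned trials:* Since $\Pr\{1/E_k>x\}\le1/x$,

$$\Pr\{\max_kV_k>1/\gamma\}\le\gamma,\qquad E\sum_k\min(V_k,1/\gamma)\le1+\Lambda. \tag{28}$$

By Markov's inequality, a trial is abandoned with probability at most $2\gamma$. For the next two steps, fix weights for which it is not abandoned.

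*Accuracy of one trial:* By (13), all readings in a probe at level $\Lambda$ are within $\varepsilon$ of their targets, except with probability $Me^{-\Lambda}=\gamma$. In open loop, this gives $|\hat X-X|\le\varepsilon$.

For feedback, consider a round $q<R$, conditionally on the past. Call a line *inaccurate* if its reading error exceeds $2^{-q}\varepsilon$. By (13), each line is inaccurate with probability at most $e^{-\ell_q}$. The expected weight of the inaccurate lines is therefore at most $\Omega e^{-\ell_q}$. With probability at least $1-2e^{-\ell_q/2}$, both of the following hold:

- a fixed maximizer $k^*$ of $x_k$ over $S_q$ is accurate;
- the inaccurate lines have total weight less than $\Omega e^{-\ell_q/2}$.

If $k^*$ is discarded, then $S_{q+1}$ has weight at least $\Omega e^{-\ell_q/2}$. It therefore contains an accurate line whose reading is at least that of $k^*$. In either case,

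$$\max_{k\in S_{q+1}}x_k\ge\max_{k\in S_q}x_k-2^{1-q}\varepsilon.$$

The losses add up to at most $2\varepsilon$. Since $\ell_{q+1}\ge2\ell_q$, the failure probabilities add up to at most $4e^{-\ell_1/2}\le\gamma$. Including abandonment and the final probe, both versions satisfy

$$\Pr\{|\hat X-X|>3\varepsilon\}\le4\gamma=\eta/10. \tag{29}$$

*Duration of one trial:* Let $\Gamma$ be the sum of $sV(S)$ over its probes. In open loop, $\Gamma\le\Lambda\Omega\le C_\gamma\log^2M$.

With feedback, minimality of the retained segment gives

$$V(S_{q+1})\le\Omega e^{-\ell_q/2}+1/\gamma.$$

The level used in round $q$ is at most $s_q$, including in the last round. The levels before the last are less than $\Lambda$ and grow by a factor of at least four, so all levels add up to at most $3\Lambda$. Consequently,

$$\Gamma\le s_1\Omega+\Omega\sum_{q\ge1}4^{q+1}e^{-\ell_q/4}+\frac{3\Lambda}\gamma\le C_\gamma\log M.$$

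Also, $\ell_q\ge24$ implies $\ell_{q+1}/8\ge e^{\ell_q/8}$. Hence $R\le C_\gamma\log^*M$.

Set $R=1$ in open loop. In both versions a trial takes at most $7RM+T_0C_\gamma\varphi(M)$ samples. Choose

$$T_0=\frac{\lfloor N'/Q_0\rfloor}{2C_\gamma\varphi(M)}.$$

The assumption on $N'$ ensures $\lfloor N'/Q_0\rfloor\ge14RM$, so all trials fit. Unused samples are given zero input. This choice gives $\varepsilon^2\le C\sigma^2\varphi(M)/N'$.

*The median:* Write $J=\|g\|^2$. By (12), $X^2$ has the law of $J/E_1$. For $0<\eta\le1/2$,

$$\Pr\{X^2\log2\le(1+\eta)J\}\ge2^{-1/(1+\eta)}\ge\tfrac12+\tfrac\eta5,$$

$$\Pr\{X^2\log2\ge(1-\eta)J\}\ge1-2^{-1/(1-\eta)}\ge\tfrac12+\tfrac\eta5.$$

By (29), each of the two inequalities

$$\sqrt{(1-\eta)J}-3\varepsilon\le\hat X\sqrt{\log2}\le\sqrt{(1+\eta)J}+3\varepsilon$$

holds with probability at least $1/2+\eta/10$. The trials are independent by the last statement of Lemma 2. By Hoeffding's inequality, the median satisfies both, except with probability $2e^{-Q_0\eta^2/50}\le\delta$. Using $(a+b)^2\le(1+\eta)a^2+(1+1/\eta)b^2$ in each direction gives

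$$|\hat J-J|\le3\eta J+18\varepsilon^2/\eta.$$

This is (15). □

## Appendix D: Proof of Lemma 4

*The subspace:* Let $\psi_k[t]=e^{2\pi\mathrm ikt/n}$ for $0\le t<n$, and zero otherwise. Define

$$h(b)=2n^{-3/2}\operatorname{Re}\sum_{k=1}^Kb_k\,\psi_k*\psi_k.$$

This response has at most $2n-1\le M$ taps. Its $t$th entry is $2n^{-3/2}a[t]p[t]$, where $p[t]=\sum_kb_k\cos(2\pi kt/n)$ and $a=\psi_0*\psi_0$ is a triangular window.

For $0\le t<n$ we have $a[t]+a[t+n]=n$, and hence $a[t]^2+a[t+n]^2\ge n^2/2$. The sequence $p$ has period $n$, and $\sum_{t<n}p[t]^2=n\|b\|^2/2$ because $K<n/2$. It follows that $\|h(b)\|^2\ge\|b\|^2$.

*A causal bound on the information:* Let $\Psi_k$ be the Fourier transform of $\psi_k$. Parseval's identity for the $n$-point transform gives

$$\sum_{k=1}^K|\Psi_k(\omega)|^2\le n^2\qquad\text{for all }\omega. \tag{30}$$

For a given input, define $z_t\in\mathbb R^K$ by $z_t^Tb=(h(b)*u)[t]/\sigma$. Put $f_k=\psi_k*u$ and

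$$\tau_k(t)=\frac4{n\sigma^2}\sum_{s\le t}|f_k[s]|^2,\qquad D_t=\operatorname{diag}(\tau_1(t),\dots,\tau_K(t)).$$

Both $z_t$ and $D_t$ depend only on $u[0],\dots,u[t]$, and $D_t$ is nondecreasing in $t$.

By causality, setting $f_k$ to zero after time $t$ does not change $(\psi_k*f_k)[s]$ for $s\le t$. Parseval's identity, the Cauchy–Schwarz inequality, and (30) therefore give

$$\sum_{s\le t}(z_s^Tb)^2\le\frac4{n^3\sigma^2}\Big\|\sum_kb_k\,\psi_k*(f_k1_{[0,t]})\Big\|^2\le b^TD_tb.$$

Thus, for every input and every $t$,

$$H_t:=D_t-\sum_{s\le t}z_sz_s^T\succeq0. \tag{31}$$

Put $\tau_k=\tau_k(N-1)$. By (30), $\sum_k\tau_k\le4n\|u\|^2/\sigma^2$. Since $n\le3K$, this is (21).

*Adaptive reads:* Let $\mathcal F_s^k$ be generated by $B_k$ on $[0,s]$, all other channels, and all private randomness. One can decide from $\mathcal F_s^k$ whether a given number of reads keep channel $k$ within $[0,s]$. To do so, run the simulator until it first requests a later time in that channel. If it does not, this also determines what the reads return.

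The successive times of channel $k$, including $\tau_k$, are therefore stopping times of $(\mathcal F^k_s)$. By the strong Markov property, a read of duration $d$ has law $\mathcal N(b_kd,d)$ given everything previously seen.

*The simulator:* It draws $\zeta$ and maintains a vector $S_t$ with the following property:

$$\text{given }\zeta,y[0],\dots,y[t],\qquad S_t\sim\mathcal N(H_tb,H_t). \tag{32}$$

Initially $S_{-1}=0$ and $H_{-1}=D_{-1}=0$.

At time $t$, it computes $u[t]$ by the rule of the experiment. It advances the channels, one at a time, to $\tau_k(t)$ and adds the vector of increments to $S_{t-1}$. The conditional law of these increments depends only on $\zeta$ and the earlier outputs. Given these variables, the increments are therefore independent of $S_{t-1}$. The resulting sum $S'$ has law $\mathcal N(H'b,H')$, where

$$H'=H_{t-1}+D_t-D_{t-1}=H_t+z_tz_t^T.$$

By (31), $H'\succeq z_tz_t^T$. Hence the vector $\alpha=(H')^+z_t$, formed with the pseudoinverse, satisfies $H'\alpha=z_t$ and $\alpha^TH'\alpha\le1$. With a new standard Gaussian variable $\chi_t$, set

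$$o_t=\alpha^TS'+\sqrt{1-\alpha^TH'\alpha}\;\chi_t,\qquad S_t=S'-z_to_t,$$

and output $y[t]=(\theta^0*u)[t]+\sigma o_t$.

Given $\zeta$ and the earlier outputs, $o_t\sim\mathcal N(z_t^Tb,1)$. This is the required law of the next output. Moreover, $S_t\sim\mathcal N(H_tb,H_t)$ and $\operatorname{Cov}(S_t,o_t)=H'\alpha-z_t=0$. The two are jointly Gaussian, hence conditionally independent, and (32) is preserved.

In open loop, $u$ is a function of $\zeta$, and so is each $\tau_k$. □

## Appendix E: Proof of Lemma 5

We use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

### A. Square-Root Bounds

Let $\Pi$ be a deterministic orthogonal projection of rank $d$, and suppose that an open-loop experiment satisfies

$$E\operatorname{tr}\big[(\Pi A^TA\Pi)^2\big]\le\kappa dN^2. \tag{33}$$

Take $\pi=\mathcal N(\theta^0,a^2\Pi)$ with $a^2=\sigma^2/(4N\sqrt{\kappa d})$. Let $\mu_i$ be the eigenvalues of $a^2\Pi A^TA\Pi/\sigma^2$. Conditioning on the seed gives

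$$\mathrm{KL}(P_{\theta^0}\|P_\pi)=\frac12E\sum_i\Big[\log(1+\mu_i)-\frac{\mu_i}{1+\mu_i}\Big]\le\frac14E\sum_i\mu_i^2\le\frac1{64}.$$

The Chernoff bound gives $\Pr\{\chi_d^2<d/1000\}\le(e/1000)^{d/2}<0.1$. Hence (22) holds with $\rho=c\sigma^2\sqrt{d/\kappa}/N$. It remains to check (33) in each case.

- For a fixed input, $\operatorname{tr}A^TA\le MN$. At least $\lceil M/2\rceil$ eigenvalues are thus at most $2N$. Let $\Pi$ project on their eigenvectors, and take $\kappa=4$.
- For a white input, the diagonal entries of $A^TA$ have second moment at most $N^2+3N$. Each other entry is a sum of at most $N$ uncorrelated products and has second moment at most $N$. Since $M\le N$, (33) holds with $\Pi=I$ and $\kappa=5$.
- If $\lambda_{\max}(A^TA)\le\kappa N$ almost surely, then $E\operatorname{tr}[(A^TA)^2]\le\kappa N\,E\operatorname{tr}A^TA\le\kappa MN^2$. Take $\Pi=I$.

### B. Priors for the Logarithmic Bounds

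Changing the first tap by $\sigma/(5\sqrt N)$ gives $\mathrm{KL}\le1/50$ for every experiment, by the chain rule and (3). This proves the logarithmic bounds for $M$ below any fixed constant. We may therefore assume that $K$ in Lemma 4 is sufficiently large. Then $\log K$ and $\log M$ are comparable.

Let $\mathcal L$ be the set of integers $l$ with $64\le2^l\le K^{1/4}$. For large $K$, $|\mathcal L|\ge(\log K)/4$. Given $D>0$, define

$$p_l=2^l/K,\qquad t_l=2^l/D,\qquad a_l=t_l^{-1/2}.$$

Under the prior $\pi_l$, the $b_k$ are independent, equal to $a_l$ with probability $p_l$ and zero otherwise, and $\theta=\theta^0+h(b)$.

The number of nonzero $b_k$ has mean $2^l$ and variance at most $2^l$. By Chebyshev's inequality, $\|h(b)\|^2\ge D/2$ with probability at least $15/16$. The first condition of (22) thus holds with $\rho=D/2$ for every $l$. We show that the second holds for at least one $l$.

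Since $p_l=Dt_l/K$ and the $t_l$ form a geometric sequence,

$$\sum_{l\in\mathcal L}p_l\,1\{t_l\le x\}\le2Dx/K,\qquad x\ge0. \tag{34}$$

Let $\mathbb Q_0$ and $\mathbb Q_l$ be the laws of everything seen by the simulator, including its private randomness, under $b=0$ and under $\pi_l$. By Lemma 4, it suffices to bound $\mathrm{TV}(\mathbb Q_0,\mathbb Q_l)$. Multiplying the Gaussian densities of the successive reads and averaging over the prior gives

$$\frac{d\mathbb Q_l}{d\mathbb Q_0}=\prod_k\big[1+p_l(L_k(\tau_k)-1)\big],\qquad L_k(s)=e^{a_lB_k(s)-a_l^2s/2}. \tag{35}$$

Expectations below are taken under $b=0$. By (3) and (21),

$$E\sum_k\tau_k\le12KN/\sigma^2. \tag{36}$$

### C. Open-Loop Experiments

Condition on $\zeta$, which fixes the exposures. Call channel $k$ *heavy for $l$* if $a_l^2\tau_k>(\log K)/4$, and let $N_l$ be the number of such channels. Setting their coordinates to zero changes the prior by at most $p_lN_l$ in total variation.

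For the modified prior, only the factors of (35) from the other channels remain. They are independent with mean one, so the chi-square divergence is

$$\prod_{k\text{ not heavy}}\big[1+p_l^2(e^{a_l^2\tau_k}-1)\big]-1\le\exp(K^{5/4}p_l^2)-1\le\exp(K^{-1/4})-1.$$

For large $K$, the corresponding total variation distance is at most $0.05$. Averaging over $\zeta$ gives

$$\mathrm{TV}(\mathbb Q_0,\mathbb Q_l)\le0.05+p_lEN_l.$$

A channel is heavy for $l$ only if $t_l\le4\tau_k/\log K$. By (34) and (36),

$$\frac1{|\mathcal L|}\sum_lp_lEN_l\le\frac4{\log K}\cdot\frac{8D}{K\log K}\cdot\frac{12KN}{\sigma^2}=\frac{384DN}{\sigma^2\log^2K}.$$

With $D=c\sigma^2\log^2K/N$ and small $c$, some $l$ has $\mathrm{TV}(\mathbb Q_0,\mathbb Q_l)\le0.1$.

### D. Feedback Experiments

Fix $l$, write $p=p_l\le1/4$, and let $F(x)=-\log(1+p(x-1))$ for $x\ge0$. By (35),

$$\mathrm{KL}(\mathbb Q_0\|\mathbb Q_l)=\sum_kEF(L_k(\tau_k)).$$

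Let $\vartheta_k$ be the smaller of $t_l$ and the first time at which $|B_k|=\sqrt{t_l}$. Put $L_k'=L_k(\min(\tau_k,\vartheta_k))$. Up to time $\vartheta_k$, the martingale $L_k$ lies in $(0,e]$. Since $\tau_k$ is a stopping time by Appendix D, optional stopping gives $EL_k'=1$. Also, $|L_k'-1|\le2$.

The inequality $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$ now gives $EF(L_k')\le4p^2$. Furthermore, $F\le2p$ everywhere and $F(L_k')\ge-2p$. Since $L_k(\tau_k)=L_k'$ unless $\tau_k>\vartheta_k$,

$$EF(L_k(\tau_k))\le4p^2+4p\Pr\{\tau_k>\vartheta_k\}. \tag{37}$$

Define

$$R_k=\max\Big(\tau_k,\ \sup_{s\le\tau_k}B_k(s)^2\Big).$$

This variable does not depend on $l$, and $\tau_k>\vartheta_k$ implies $t_l\le R_k$. Doob's inequality and Wald's identity give $ER_k\le5E\tau_k$. Summing (37) over $k$ and $l$, and using (34) and (36), we obtain

$$\sum_l\mathrm{KL}(\mathbb Q_0\|\mathbb Q_l)\le4K\sum_lp_l^2+\frac{8D}K\sum_kER_k\le\frac6{\sqrt K}+\frac{480DN}{\sigma^2}.$$

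Take $D=c\sigma^2\log K/N$ and divide by $|\mathcal L|$. For small $c$ and large $K$, some $l$ has divergence at most $1/50$, and hence total variation distance at most $0.1$. □

## Appendix F: Proof of Theorem 3

All sums over taps run over $0\le i<N$, and frequency indices are taken modulo $N$. Put

$$J=\sum_ig_i^2,\qquad J_0=\sum_i(1-i/N)^2g_i^2,$$

$$G_k=\sum_ig_ie^{-\mathrm i\nu_ki},\qquad F_k=\sum_i(1-i/N)g_ie^{-\mathrm i\nu_ki}.$$

Then $\sum_k|G_k|^2=NJ$ and $\sum_k|F_k|^2=NJ_0\le NJ$.

Let $H_{kl}$ be the Fourier sum at $\nu_k$ of the response of $g$, from rest, to $e^{\mathrm i\nu_lt}$:

$$H_{kl}=\sum_ig_ie^{-\mathrm i\nu_li}\sum_{t=i}^{N-1}e^{\mathrm i(\nu_l-\nu_k)t}.$$

Summing the geometric series gives

$$H_{kk}=NF_k,\qquad H_{kl}=\frac{G_k-G_l}{1-e^{\mathrm i(\nu_l-\nu_k)}}\quad(l\ne k). \tag{38}$$

Write $\sqrt W\,Y_k=S_k+\sqrt W\,\tilde w_k$, where $\tilde w_k=\sum_tw[t]e^{-\mathrm i\nu_kt}$. Given the weights, $S_k$ is a centered complex Gaussian variable, not necessarily circular. Its conditional second moment is

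$$v_k=\sum_l\bar W_l|H_{kl}|^2,\qquad \bar W_l=\frac{W_l+W_{-l}}2. \tag{39}$$

*Proof of (26):* We may assume $J_0>0$. Let $k^*$ maximize $W_k|H_{kk}|^2$. As in (12), the maximum has the law of $N^3J_0/E_1$. By (39), with probability at least $1-\delta/2$,

$$v_{k^*}\ge\frac{N^3J_0}{2\log(2/\delta)}.$$

Condition on the weights and the noise. Either the real or the imaginary part of $\sqrt W\,Y_{k^*}$ is Gaussian with variance at least $v_{k^*}/2$. Whatever its mean, a Gaussian variable of standard deviation $s$ lies in $[-xs,xs]$ with probability at most $x$. Taking $x=\delta/2$ shows that, with total probability at least $1-\delta$,

$$W|Y_{k^*}|^2\ge\frac{\delta^2}4\cdot\frac{N^3J_0}{4\log(2/\delta)}.$$

By (25), this gives $U\ge J_0$.

*Proof of (27):* Let $x$ be a deterministic nonnegative vector and $\varpi$ a permutation of the indices. Since $\Pr\{W_k>s\}\le1/s$, for every $z>0$,

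$$\Pr\{\|(x_kW_{\varpi(k)})_k\|>z\}\le\sum_kE\min\Big(1,\frac{x_k^2W_{\varpi(k)}^2}{z^2}\Big)\le\frac2z\sum_kx_k.$$

Integrating this tail gives

$$E\|(x_kW_{\varpi(k)})_k\|^{2/3}\le C\Big(\sum_kx_k\Big)^{2/3}. \tag{40}$$

For $0<|d|\le N/2$ we have $|1-e^{2\pi\mathrm id/N}|\ge4|d|/N$. By (38) and (39),

$$v_k\le N^2|F_k|^2\bar W_k+N^2\sum_{0<|d|\le N/2}\frac{|G_k|^2+|G_{k+d}|^2}{d^2}\,\bar W_{k+d}.$$

Apply (40) to each term, regarded as a vector indexed by $k$. The function $\|\cdot\|^{2/3}$ is subadditive and $\sum_{d\ge1}d^{-4/3}$ is finite, so

$$E\|(v_k)_k\|^{2/3}\le C(N^3J)^{2/3}.$$

Given the weights, $E\max_k|S_k|^4\le3\sum_kv_k^2$. Two applications of Markov's inequality show that $\max_k|S_k|^2\le C(\delta)N^3J$ with probability at least $1-\delta/3$.

The argument of (28), with $N$ in place of $M$, gives $W\le C(\delta)N\log N$ with probability at least $1-\delta/3$. A Gaussian tail bound and a union bound give $\max_k|\tilde w_k|^2\le C(\delta)\sigma^2N\log N$ with probability at least $1-\delta/3$. Substituting these three bounds in

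$$W|Y_k|^2\le2|S_k|^2+2W|\tilde w_k|^2$$

and using (25) proves (27). □
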